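\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\HW}{\mathrm{HW}}
\newcommand{\PV}{\mathrm{PV}}
\newcommand{\HC}{\mathrm{HC3}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\W}{\mathcal W}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The limits of covariance correction in pseudo-observation-based regression with many restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mack, Overgaard and Dobler showed that Wald-type tests in pseudo-observation regression become asymptotically exact when a corrected covariance estimator replaces the Huber-White estimator, and that the naive bootstrap can then supply critical values. We study how far this extends when the number $q$ of parameters tends to infinity, with $q\le n^{1-\eta}$ for some $\eta>0$. Suppose that the functional is smooth and the covariates are independent of the outcome data. We prove that the correction shifts the statistic for the hypothesis of no effect by $\rho q^2/n+o_p(\sqrt q+q^2/n)$. This holds for a factor with levels of comparable probabilities and for every linear design with polynomially small leverages. For the usual Kaplan-Meier and Aalen-Johansen estimands in continuous time, $\rho$ is explicit and is positive whenever censoring can hide the response. In that case the bootstrap test in the one-factor design is asymptotically exact if and only if $q=o(n^{2/3})$, and its type-I error tends to one if $q/n^{2/3}\to\infty$. In the same design, the bootstrap test that uses the Huber-White estimator throughout is asymptotically exact for $q=o(n^{4/5})$, even if the levels have different nondegenerate distributions. The exponent $4/5$ cannot be increased in general.
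\end{abstract}

\section{Introduction}

The pseudo-observation method of \citet{AKR} turns an estimator of a marginal mean, such as the Kaplan-Meier estimator of a survival probability, into a regression method for censored responses. Jackknife pseudo-values of the estimator take the place of the responses in an estimating equation. These values are weakly dependent, and \citet{JM} and \citet{OPP17} found that the dependence contributes to the limiting covariance. The latter authors proposed a corrected plug-in estimator that accounts for it.

\citet{MOD} built a theory of testing on this work. For a fixed number $q$ of parameters, they proved that the Huber-White estimator is in general inconsistent, that the corrected estimator is consistent, and that the corrected Wald-type test is asymptotically exact. They also obtained valid critical values by resampling the pseudo-observations. Their bootstrap test studentizes the original statistic with the corrected estimator and the resampled one with the Huber-White estimator. For hypotheses on several parameters they recommend the corrected test, with the bootstrap test as an alternative under substantial censoring.

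A factor such as treatment center can have many levels, so one may ask how many restrictions these tests tolerate. There are benchmarks for independent observations. \citet{Por} justified the chi-squared approximation of likelihood ratio tests in exponential families for $q=o(n^{2/3})$. For normal mean vectors, \citet{He} showed that this range is exact and that a Bartlett correction extends it to $q=o(n^{4/5})$. Since bootstrapping an asymptotically pivotal statistic acts like a Bartlett correction \citep{Ber}, one might expect the bootstrap test to reach the larger range. Tests designed for many levels or restrictions were given by \citet{AP} and \citet{AS}. None of this work covers pseudo-observations, and we know of no earlier analysis of the corrected estimator with growing $q$.

In this article we show that the correction itself prevents the bootstrap test from reaching the larger range. When the covariates are independent of the outcome data, it adds a term $\rho q^2/n$ to the statistic, in one-factor designs and in linear designs with small leverages. We compute $\rho$ for the standard survival estimands and find that it is positive except in trivial cases. The naive bootstrap does not reproduce this term. For one factor with $n^{2/3}\ll q\ll n^{4/5}$ levels, the ranking known for fixed $q$ is therefore reversed: with the same bootstrap critical value, the corrected statistic rejects a true hypothesis with probability tending to one, while the Huber-White statistic has the nominal level.

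Section~\ref{sec:model} fixes the setting. Section~\ref{sec:cov} compares the two statistics and treats chi-squared critical values, and Section~\ref{sec:boot} treats the bootstrap. An example and a discussion follow in Sections~\ref{sec:ex} and~\ref{sec:disc}. Appendix~\ref{app:A} gives an expansion for independent responses, and Appendix~\ref{app:B} contains the proofs of the main results.

\section{Model, notation, and previous results}\label{sec:model}

We use the notation of \citet{MOD}. Let $(V_k,X_k,Z_k)$, $k\le n$, be i.i.d.\ copies of $(V,X,Z)$. Here $V$ is the response, $X$ is the observable outcome data, and $Z\in\mathbb R^q$ contains the covariates. The law of $X$ is fixed, whereas $q$ and the joint law with $Z$ may depend on $n$. The model is $E(V|Z)=\mu(\beta_0^TZ)$ with $\mu$ strictly monotone.

The mean $\theta=E(V)=\phi(F)$ is estimated by $\phi(F_n)$, where $F_n=n^{-1}\sum_k\delta_{X_k}$ takes values in a Banach space $D$. With $F_n^{(k)}$ the average without observation $k$, the pseudo-observations are $\hat\theta_{n,k}=n\phi(F_n)-(n-1)\phi(F_n^{(k)})$. The estimator $\hat\beta_n$ solves
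\[
\sum_{k=1}^nA(\beta,Z_k)\big(\hat\theta_{n,k}-\mu(\beta^TZ_k)\big)=0 .
\]
The influence functions are $\dot\phi(x)=\phi_F'(\delta_x-F)$ and $\ddot\phi(x,x')=\phi_F''(\delta_x-F,\delta_{x'}-F)$. The following assumption is in force throughout.

\begin{assumption}\label{as:1}
For some $\eta\in(0,1/2)$ we have $q\to\infty$, $q\le n^{1-\eta}$, and
\begin{enumerate}[(a)]
\item $\|F_n-F\|_D=o_p(n^{-(1-\eta)/2})$ and $\sup_x\|\delta_x\|_D<\infty$;
\item $\phi$ has a Lipschitz continuous second Fr\'echet derivative near $F$;
\item $E\dot\phi(X)=0$, $E\ddot\phi(x,X)=0$ for all $x$, $\sigma^2=E\dot\phi(X)^2>0$, and $E(\dot\phi(X)|Z)=E(V|Z)-\theta$.
\end{enumerate}
\end{assumption}

This is the framework of \citet{OPP17} and \citet{MOD}, with the rate $n^{-1/4}$ strengthened. The former authors verify it in $p$-variation norms, under completely independent censoring and a positive probability of remaining at risk, for four estimands: the survival probability, the cumulative incidence, the restricted mean survival time and the restricted mean time lost. We call these the \emph{standard estimands}. For them $\|F_n-F\|_D=O_p(n^{1/p-1})$, and $p$ can be taken arbitrarily close to $2$, so (a) holds for every $\eta$.

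Under Assumption~\ref{as:1} the influence functions are bounded, and \citet{OPP17} proved that
\begin{equation}\label{eq:OPP}
\max_k\Big|\hat\theta_{n,k}-\theta-\dot\phi(X_k)-\frac1{n-1}\sum_{i\ne k}\ddot\phi(X_k,X_i)\Big|=o_p(n^{-1/2}).
\end{equation}

We test the hypothesis $H_0:C\beta_0=0$ of no covariate effect, which has rank $q-1$, in two designs.

\emph{Design F (one factor).} $Z$ is the indicator vector of a factor with $q$ levels, and we write $Z=j$ for level $j$. The probabilities $\pi_j=P(Z=j)$ satisfy $c\le q\pi_j\le1/c$ for a constant $c>0$. The design is \emph{balanced} if $\pi_j=1/q$. The link $g=\mu^{-1}$ is infinitely differentiable near $\theta$ with $g'(\theta)\ne0$, and $A(\beta,Z)$ is a nonzero scalar multiple of $Z$. The hypothesis states that all components of $\beta_0$ are equal.

\emph{Design L (linear).} The link $g$ is the identity, $A(\beta,Z)=Z$, and the first component of $Z$ is $1$. The design matrix has full rank with probability tending to one, and its largest leverage is $O_p(n^{-\eta})$. The hypothesis states that all slopes vanish.

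In both designs $H_0$ gives $E(\dot\phi(X)|Z)=0$. We speak of the \emph{complete null} if, in addition, $X$ and $Z$ are independent. Our lower bounds hold already under the complete null. Our validity results hold under $H_0$, which allows for crossing survival curves, for example. They need the following nondegeneracy condition.

\begin{assumption}\label{as:2}
In Design F there is a constant $c>0$ such that $\sigma_j^2=E(\dot\phi(X)^2|Z=j)\ge c$ for all $j$, and the smallest eigenvalue of
\[
\Sigma_0=\Cov\big(Z_1\dot\phi(X_1)+E(Z_2\ddot\phi(X_2,X_1)|X_1)\big)
\]
is at least $c/q$.
\end{assumption}

This is automatic under the complete null. For the standard estimands it holds under $H_0$ whenever $\Var(V|Z)\ge c$. Indeed, both the true limiting covariance and the limit of the Huber-White estimator dominate the covariance for uncensored data \citep[Corollary~1 and Theorem~2]{Ov25}.

\section{Covariance estimation and hypothesis tests}\label{sec:cov}

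Put $\hat A_k=A(\hat\beta_n,Z_k)$, $\hat\mu_k=\mu(\hat\beta_n^TZ_k)$, $\tilde\theta_{n,k}=\phi(F_n)+\phi'_{F_n}(\delta_{X_k}-F_n)$ and $\hat\phi_{ki}=\phi''_{F_n}(\delta_{X_k}-F_n,\delta_{X_i}-F_n)$. The Huber-White estimator and the corrected estimator are
\[
\hat\Sigma_n^{\HW}=\frac1n\sum_k\big(\hat A_k(\hat\theta_{n,k}-\hat\mu_k)\big)^{\otimes2},\qquad
\hat\Sigma_n^{\PV}=\frac1n\sum_k\Big(\hat A_k(\tilde\theta_{n,k}-\hat\mu_k)+\frac1n\sum_i\hat A_i\hat\phi_{ki}\Big)^{\otimes2}.
\]
The HC3 estimator divides the $k$th term of $\hat\Sigma_n^{\HW}$ by $(1-\Pi_{kk})^2$, where $\Pi$ is the hat matrix of the design. Let $\hat M_n=-n^{-1}\sum_k\hat A_k\mu'(\hat\beta_n^TZ_k)Z_k^T$. Inserting the three estimators into
\[
T_n=n(C\hat\beta_n)^T\big(C\hat M_n^{-1}\hat\Sigma_n(\hat M_n^{-1})^TC^T\big)^+C\hat\beta_n
\]
gives $T_n^{\HW}$, $T_n^{\PV}$ and $T_n^{\HC}$. A statistic may be given any value on the event that it is undefined.

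Under the complete null the two covariance estimators have the same target. Nevertheless the statistics drift apart. To describe this, define
\[
\psi(x)=E\big(\ddot\phi(x,X)\dot\phi(X)\big),\qquad
\rho=-\frac1{\sigma^4}\Big(E(\psi^2)+2E(\dot\phi^2\psi)+2\sigma^2\frac{g''(\theta)}{g'(\theta)}E(\dot\phi\psi)\Big),
\]
where the functions in the second formula are evaluated at $X$.

\begin{theorem}\label{thm:gap}
In Design F or Design L, under the complete null,
\[
T_n^{\PV}-T_n^{\HW}=\rho\,\frac{q^2}n+o_p\Big(\sqrt q+\frac{q^2}n\Big).
\]
\end{theorem}

The mechanism is overfitting. A Wald-type statistic is a maximum over contrasts. The maximizing contrast is correlated with the responses, because each observation enters its own fitted value with average weight $q/n$. The corrected estimator treats this correlation as a real association and adjusts the variance for it. The resulting shift is comparable to the standard deviation $\sqrt{2q}$ of the chi-squared distribution when $q$ is of order $n^{2/3}$.

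For the standard estimands the shift has a fixed sign. Let $T$ be an event time with type $\Delta$, survival function $S$ and cause-specific cumulative hazards $\Lambda_j$, $j\ge1$. Let $T_C$ be an independent censoring time with survival function $G$ and cumulative hazard $\Lambda_0$, and put $y=SG$. For a horizon $t_0$, the response equals a bounded function $v(T,\Delta)$ if $T\le t_0$ and a constant otherwise. Define
\[
\bar v(s)=E(V|T>s),\qquad\omega_j(s)=\frac{v(s,j)-\bar v(s)}{G(s)},\qquad\sigma^2(s)=\sum_{j\ge1}\int_0^s\omega_j^2\,y\,d\Lambda_j .
\]
Thus $\sigma^2(s)$ is the part of the variance $\sigma^2=\sigma^2(t_0)$ that accrues up to time $s$.

\begin{theorem}\label{thm:rho}
Consider a standard estimand with continuous cumulative hazards and $y(t_0)>0$. Then, for every link,
\[
\rho=\int_0^{t_0}\Big(1-\frac{\sigma^2(s)}{\sigma^2}\Big)^2\frac{d\Lambda_0(s)}{y(s)} .
\]
In particular, $\rho>0$ if and only if $G(s)<1$ and $\Var(V|T>s)>0$ for some $s<t_0$.
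\end{theorem}

Let $\varphi^{\Corr}$, $\varphi^{\HW}$ and $\varphi^{\HC}$ reject when $T_n^{\PV}$, $T_n^{\HW}$ and $T_n^{\HC}$, respectively, exceed the $(1-\alpha)$-quantile of $\chi^2_{q-1}$. With $\Phi$ the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)$, put
\[
\Psi(x)=\Phi(x/\sqrt2-z),\qquad x\in[-\infty,\infty].
\]
Then $\Psi(0)=\alpha$. Statements below that would involve $\infty\cdot0$ are not asserted. Let $\gamma$ be the skewness of $\dot\phi(X)$, $g_2=\sigma g''(\theta)/g'(\theta)$, $g_3=\sigma^2g'''(\theta)/g'(\theta)$, and
\[
a=3+\gamma^2-\gamma g_2+\tfrac32g_2^2-2g_3 .
\]

\begin{theorem}\label{thm:chi}
Consider Design F.
\begin{enumerate}[(a)]
\item Under $H_0$ and Assumption~\ref{as:2}, if $q=o(n^{2/3})$, then the rejection probabilities of all three tests tend to $\alpha$.
\item In the balanced design under the complete null, if $q^{3/2}/n\to\lambda\in[0,\infty]$, then
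\[
E\varphi^{\Corr}\to\Psi(\lambda(a+\rho)),\qquad E\varphi^{\HW}\to\Psi(\lambda a),\qquad E\varphi^{\HC}\to\Psi(\lambda(a-2)).
\]
\end{enumerate}
\end{theorem}

For the identity link $a=3+\gamma^2$. In the setting of Theorem~\ref{thm:rho} all three constants are then positive, so the range in (a) cannot be enlarged.

\section{Naive bootstrap approach}\label{sec:boot}

Draw $n$ pairs with replacement from $(\hat\theta_{n,k},Z_k)$, $k\le n$, and let $\hat\beta_n^B$ be the resulting estimator. Let $T_n^B$ be the Wald-type statistic for $C(\hat\beta_n^B-\hat\beta_n)$, studentized with the Huber-White estimator of the resample. Denote its conditional $(1-\alpha)$-quantile by $c_n^B$. We compare
\[
\varphi^B=\one\{T_n^{\PV}>c_n^B\}\qquad\text{and}\qquad\varphi^N=\one\{T_n^{\HW}>c_n^B\}.
\]
The first is the bootstrap test of \citet{MOD}. The second ignores the dependence of the pseudo-observations altogether, and by their results it is in general not asymptotically exact for fixed $q$. Part (b) of the next theorem is our main lower bound.

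\begin{theorem}\label{thm:B}
Consider Design F.
\begin{enumerate}[(a)]
\item Under $H_0$ and Assumption~\ref{as:2}, if $q=o(n^{2/3})$, then $E\varphi^B\to\alpha$.
\item Under the complete null, if $q^{3/2}/n\to\lambda\in[0,\infty]$, then $E\varphi^B\to\Psi(\lambda\rho)$.
\end{enumerate}
\end{theorem}

The bootstrap thus removes the constant $a$ but leaves $\rho$. Without the correction, the range of validity is larger.

\begin{theorem}\label{thm:N}
Consider Design F.
\begin{enumerate}[(a)]
\item Under $H_0$ and Assumption~\ref{as:2}, if $q=o(n^{4/5})$, then $E\varphi^N\to\alpha$.
\item In the balanced design under the complete null, if $q^{5/2}/n^2\to\lambda\in[0,\infty]$, then $E\varphi^N\to\Psi(\lambda a')$, with the constant $a'$ from \eqref{eq:aprime}. For the logit link and the survival probability $S(t_0)=1/2$, we have $a'=2$ without censoring. In the setting of Theorem~\ref{thm:rho}, $a'$ remains positive if $G(t_0)$ is sufficiently close to $1$.
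\end{enumerate}
\end{theorem}

Part (a) includes models in which the Huber-White estimator is inconsistent. As $q\to\infty$, the effect of the dependence that it ignores is of smaller order than $\sqrt q$. Combining the theorems, and passing to subsequences for the equivalence, gives the following.

\begin{corollary}
Consider Design F under the complete null, with a standard estimand as in Theorem~\ref{thm:rho} and $\rho>0$. Then $E\varphi^B\to\alpha$ if and only if $q=o(n^{2/3})$. If $q/n^{2/3}\to\infty$ and $q/n^{4/5}\to0$, then
\[
E\varphi^B\to1\qquad\text{and}\qquad E\varphi^N\to\alpha .
\]
\end{corollary}

\section{An example}\label{sec:ex}

Let the estimand be $\theta=S(t_0)$, and let the censoring hazard be $c$ times the event hazard. Then $\sigma^2(s)=\theta^2(1/y(s)-1)/(1+c)$, and Theorem~\ref{thm:rho} gives
\[
\rho=\frac{c}{3(1+c)}\big(\theta^{-1-c}-1\big).
\]
This is unbounded as $\theta\to0$. For $c=1$ it equals $1/2$ at $\theta=1/2$ and $5/2$ at $\theta=1/4$.

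Take $c=1$, $\theta=1/2$, the logit link and a balanced factor. Then $\sigma^2=3/8$, $\gamma^2=1/24$, $g_2=0$ and $g_3=3$, so $a=-71/24$. Table~\ref{tab} evaluates our limit formulas; it does not report simulations. \citet{MOD} observed the same ordering of the first four tests in their second simulation study, for the hypothesis of rank three under the heaviest censoring. That setting is outside our theory, so the agreement is only qualitative.

\begin{table}[ht]
\centering
\caption{Limiting type-I error in percent under the complete null, for $\alpha=5\%$ and $q^{3/2}/n\to\lambda$.}\label{tab}
\vspace{2mm}
\begin{tabular}{r|rrrrr}
$\lambda$&$\varphi^{\HC}$&$\varphi^{\HW}$&$\varphi^{\Corr}$&$\varphi^B$&$\varphi^N$\\\hline
0.1&2.3&3.2&3.4&5.4&5.0\\
0.5&0.0&0.4&0.6&7.1&5.0\\
2&0.0&0.0&0.0&17.4&5.0
\end{tabular}
\end{table}

\section{Discussion and recommendation}\label{sec:disc}

In the one-factor design, the level guarantees of \citet{MOD} extend from fixed $q$ to $q=o(n^{2/3})$, and in general no further. For the chi-squared test, this exponent is familiar from independent data. For the bootstrap test, it arises because the original and the resampled statistics are studentized differently.

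For testing a single factor, the results suggest using $\varphi^B$ if $q\le\sqrt n$ and $\varphi^N$ otherwise. For fixed $q$ this rule eventually coincides with the test of \citet{MOD}. By Theorems~\ref{thm:B}(a) and~\ref{thm:N}(a), it is also asymptotically exact under our assumptions whenever $q\to\infty$ and $q=o(n^{4/5})$.

Our results concern the null hypothesis only. For general linear designs we have proved the shift in Theorem~\ref{thm:gap}, but we have not derived rejection probabilities. We make no claim about a bootstrap that recomputes the pseudo-observations in each resample.

\appendix
\section*{Appendix}

Throughout, $m=n/q\ge n^\eta$, so that $q^2/n=q/m$. The letter $K$ denotes a constant that may change from line to line.

\section{Wald-type statistics for many independent groups}\label{app:A}

We start from standard moment expansions for smooth functions of means; cf.\ \citet[Chapter~2]{Hall}. Let $\mathcal Q$ be the class of laws on a fixed bounded interval whose mean $\nu$ lies in a small fixed neighborhood of $\theta$ and whose variance $\tau^2$ is at least a fixed positive constant. For a sample $Y_1,\dots,Y_N$ from $Q\in\mathcal Q$ with mean $\bar Y$ and variance $s^2$ (divisor $N$), put
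\[
U_i=\frac{N(g(\bar Y)-g(\nu))^i}{g'(\bar Y)^2s^2},\qquad i=0,1,2 .
\]
Let $x=(\bar Y-\nu)/\tau$ and $u=N^{-1}\sum_k(Y_k-\nu)^2/\tau^2-1$, so that $s^2=\tau^2(1+u-x^2)$. Then $U_i/N$ is smooth in $(\nu,\tau,x,u)$ for $(x,u)$ in a fixed neighborhood of $0$. We multiply $U_i$ by a smooth cutoff function of $(x,u)$ that is supported in this neighborhood and equals $1$ near $0$. By Hoeffding's inequality this changes $U_i$ with probability at most $Ke^{-N/K}$, which is negligible simultaneously for $q$ samples with sizes of order $m$.

The expectation of a monomial of degree $k$ in $(x,u)$ is a polynomial in $1/N$ with no power below $\lceil k/2\rceil$. Taylor expansion with a remainder of degree eight therefore gives, uniformly over $\mathcal Q$,
\begin{equation}\label{eq:mom}
\begin{gathered}
EU_2=1+\frac{a_1}N+\frac{a_2}{N^2}+O(N^{-3}),\qquad EU_1=b_0+\frac{b_1}N+O(N^{-2}),\\
EU_0=Nc_0+c_1+O(N^{-1}).
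\end{gathered}
\end{equation}
The coefficients are smooth functions of finitely many moments of $Q$. In the same way, $\Var U_2=2+O(1/N)$, $EU_2^4=O(1)$ and $\Var U_1+\Var U_0=O(N)$.

To find the leading coefficients, define $\gamma,g_2,g_3$ for $Q$ as in Section~\ref{sec:cov}, with $(\nu,\tau)$ in place of $(\theta,\sigma)$. Up to terms of higher degree,
\begin{align*}
U_2/N&=x^2-x^2u-g_2x^3+\big(1+\tfrac54g_2^2-\tfrac23g_3\big)x^4+g_2x^3u+x^2u^2,\\
\tau g'(\nu)U_1/N&=x-\tfrac32g_2x^2-xu .
\end{align*}
Let $k_4$ be the kurtosis of $Q$. The expectations of $x^2u$, $x^3$, $x^4$, $x^3u$ and $x^2u^2$ are $N^{-2}$ times $k_4-1$, $\gamma$, $3$, $3\gamma$ and $k_4-1+2\gamma^2$, up to $O(N^{-3})$. Also $E(xu)=\gamma/N$. Hence
\begin{equation}\label{eq:coef}
a_1=3+2\gamma^2+2\gamma g_2+\tfrac{15}4g_2^2-2g_3,\qquad b_0=-\frac{\gamma+\frac32g_2}{\tau g'(\nu)},\qquad c_0=\frac1{\tau^2g'(\nu)^2}.
\end{equation}
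At the law of $\theta+\dot\phi(X)$, this gives $a_1-b_0^2/c_0=a$.

Let $\hat Q$ be the empirical law of the sample and $h$ any of the coefficients in \eqref{eq:mom}. The same argument, again with a cutoff, gives
\begin{equation}\label{eq:L}
Eh(\hat Q)=h(Q)+Lh(Q)/N+O(N^{-2}),\qquad\Var h(\hat Q)=O(1/N),
\end{equation}
where $Lh$ is a continuous function of finitely many moments. At the law of $\theta+\dot\phi(X)$ we define
\begin{equation}\label{eq:aprime}
a'=-a_1-La_1+2b_0Lb_0/c_0-b_0^2Lc_0/c_0^2 .
\end{equation}

\begin{lemma}\label{lem:iid}
Consider $n$ i.i.d.\ pairs of a level and a response. Level $j\le q$ has probability $m_j/n$, where $m/K\le m_j\le Km$, and response law $Q_j\in\mathcal Q$ with mean $\nu_j$. Let $N_j$, $\bar Y_j$ and $s_j^2$ be the size, mean and variance of group $j$, and put
\[
T^\circ=\min_{b\in\mathbb R}\sum_j\frac{N_j(g(\bar Y_j)-g(\nu_j)-b)^2}{g'(\bar Y_j)^2s_j^2}.
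\]
With the coefficients in the $j$th terms evaluated at $Q_j$, define $\Gamma=\Gamma_2-\Gamma_1^2/\Gamma_0$, where
\[
\Gamma_2=\sum_j\Big(\frac{a_1}{m_j}+\frac{a_1+a_2}{m_j^2}\Big),\qquad\Gamma_1=\sum_j\Big(b_0+\frac{b_1}{m_j}\Big),\qquad\Gamma_0=\sum_j(m_jc_0+c_1).
\]
Then, uniformly over the choices of $m_j$ and $Q_j$,
\[
T^\circ=q+\Gamma+\sqrt{2q}\,\xi_n+o_p(\sqrt q+q/m^2),\qquad\xi_n\xrightarrow{d}N(0,1).
\]
\end{lemma}

\begin{proof}
It suffices to consider an arbitrary sequence of choices. Put $D_j=N_j-m_j$. Bernstein's inequality gives $\max_j|D_j|/m_j=o_p(1)$. We claim that, for bounded constants $t_j$,
\begin{equation}\label{eq:sizes}
\sum_j\frac{t_j}{N_j}=\sum_jt_j\Big(\frac1{m_j}+\frac1{m_j^2}\Big)+O_p\big(\sqrt q\,m^{-3/2}+qm^{-5/2}\big).
\end{equation}
Indeed, $1/N_j=1/m_j-D_j/m_j^2+D_j^2/m_j^3+O(|D_j|^3/m^4)$. The linear terms form a sum of $n$ independent centered variables of size $O(m^{-2})$. The quadratic terms have total mean $\sum_jt_j/m_j^2+O(m^{-2})$ and, by the Efron--Stein inequality, total variance $O(n/m^5)$. The remainders sum to $O_p(qm^{-5/2})$.

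We have $T^\circ=W_2-W_1^2/W_0$, where $W_i$ is the sum of the statistics $U_i$ of the $q$ groups. Given the levels, the groups are independent. By Lyapunov's theorem, $\xi_n=(W_2-E(W_2|\text{levels}))/\sqrt{2q}$ is asymptotically standard normal. From \eqref{eq:mom} and \eqref{eq:sizes},
\begin{gather*}
W_2=q+\Gamma_2+\sqrt{2q}\,\xi_n+o_p(\sqrt q+q/m^2),\\
W_1=\Gamma_1+O_p(\sqrt n+qm^{-3/2}),\qquad W_0=\Gamma_0+O_p(\sqrt n+q/m).
\end{gather*}
Since $\Gamma_1=O(q)$ and $\Gamma_0$ is of exact order $n$, it follows that $W_1^2/W_0=\Gamma_1^2/\Gamma_0+O_p(1+\sqrt{q/m}+qm^{-5/2})$.
\end{proof}

\section{Proofs and auxiliary results}\label{app:B}

\subsection{A variational formula}

The statistics do not change if we shift the responses or transform $g$ affinely. In this subsection and in Sections~\ref{sub:gap} and~\ref{sub:H0}, we therefore take $\theta=0$, $g(0)=0$ and $g'(0)=1$. We work under $H_0$.

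Products, quotients and functions of vectors in $\mathbb R^n$ are taken coordinatewise. We write $|\cdot|$ for the Euclidean norm, to which order symbols for vectors refer, and $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the operator and Frobenius norms. Let $\hat\theta$ and $\tilde\theta$ be the vectors with entries $\hat\theta_{n,k}$ and $\tilde\theta_{n,k}$, and define
\[
\eps=(\dot\phi(X_k))_k,\qquad r=\hat\theta-\eps,\qquad J=n^{-1}(\ddot\phi(X_k,X_i))_{k,i},\qquad\hat J=n^{-1}(\hat\phi_{ki})_{k,i}.
\]
Then $\|J\|\le K$, and
\begin{equation}\label{eq:r}
|r-J\one|=o_p(1),\qquad|r|=O_p(1),\qquad\|r\|_\infty+\|\tilde\theta-\hat\theta\|_\infty+\|\hat J-J\|=o_p(q^{-1/2}).
\end{equation}
The first statement follows from \eqref{eq:OPP}, and the second from $E(J\one)_k^2\le K/n$. For the third, note that $(J\one)_k=\phi_F''(\delta_{X_k}-F,F_n-F)$. By Assumption~\ref{as:1}(b), this quantity, $\tilde\theta_{n,k}-\eps_k$ and $n(\hat J-J)_{ki}$ are all at most $K\|F_n-F\|_D$ in absolute value when $F_n$ is near $F$. Now use \eqref{eq:OPP} and Assumption~\ref{as:1}(a).

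In both designs the fitted values are $x=\Pi\hat\theta$, and $\max_k\Pi_{kk}=O_p(n^{-\eta})$. Put $e=\hat\theta-x$ and $f=\Pi\eps$. Given the covariates, the $\eps_k$ are independent, bounded and centered. Hoeffding's inequality and the bound $|(\Pi r)_k|\le\Pi_{kk}^{1/2}|r|$ give
\begin{equation}\label{eq:f}
|f|^2=O_p(q),\qquad|x-f|=O_p(1),\qquad\|f\|_\infty+\|x\|_\infty+\|e-\eps\|_\infty=o_p(1).
\end{equation}

Let $\W$ be the range of $\Pi$, and put
\[
\ell=1/g'(x),\qquad d=\ell g(x),\qquad\W_0=\{w\in\W:w^T\ell=0\}.
\]
Both $\ell$ and $d$ belong to $\W$. If an estimated covariance $\hat V$ of $\hat\beta_n$ is positive definite on the row space of $C$, then the Wald-type statistic is the maximum of $2c^T\hat\beta_n-c^T\hat Vc$ over that space. Substitute $w_k=-n^{-1}c^T\hat M_n^{-1}\hat A_k$. In Design L this means $w\in\W$ and $c=\sum_kw_kZ_k$. In Design F it means $w_k=c_jg'(x_k)/N_j$ for $Z_k=j$, where $N_j$ is the size of group $j$. In both cases $w$ ranges over $\W_0$ and $c^T\hat\beta_n=w^Td$. Hence
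\begin{equation}\label{eq:var}
T_n^{\HW}=\max_{w\in\W_0}\{2w^Td-|ew|^2\},\qquad T_n^{\PV}=\max_{w\in\W_0}\{2w^Td-|(\tilde\theta-x)w+\hat Jw|^2\}.
\end{equation}
Let $\hat w$ be the first maximizer, and define
\[
\B(v,w)=(ev)^TJw+(ew)^TJv+(Jv)^TJw .
\]

\begin{lemma}\label{lem:pert}
Suppose that, for some $c>0$ and with probability tending to one, $|ew|\ge c|w|$ and $|ew+Jw|\ge c|w|$ for all $w\in\W$. Then
\[
T_n^{\PV}-T_n^{\HW}=-\B(\hat w,\hat w)+O_p(1)\sup_{v\in\W_0,\,|v|=1}\B(v,\hat w)^2+o_p(\sqrt q).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:r}, the second quadratic form in \eqref{eq:var} equals $(1+o_p(q^{-1/2}))|ew+Jw|^2$ uniformly on $\W$. Multiplying the form by a constant divides the maximum by that constant, and the maximum is $O_p(|d|^2)=O_p(q)$. We may thus use $|ew+Jw|^2=|ew|^2+\B(w,w)$ at a cost of $o_p(\sqrt q)$. At $w=\hat w+v$ the objective function is then
\[
T_n^{\HW}-\B(\hat w,\hat w)-2\B(v,\hat w)-|ev+Jv|^2 .
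\]
Maximize over $v\in\W_0$.
\end{proof}

We verify the hypothesis with the matrix Chernoff inequality \citep[Theorem~1.1]{Tropp}. Consider a sum of independent positive semidefinite $q\times q$ matrices of norm at most $R$, whose expectation has extreme eigenvalues $\mu_-\le\mu_+$. For $t\in(0,1)$, all eigenvalues of the sum lie in $[(1-t)\mu_-,(1+t)\mu_+]$ with probability at least $1-2q\exp(-t^2\mu_-/(3R))$.

\subsection{Proof of Theorem~\ref{thm:gap}}\label{sub:gap}

We condition on covariates with $\max_k\Pi_{kk}\le n^{-\eta/2}$. The $X_k$ remain i.i.d. A function of $X$ is identified with the vector of its sample values. For bounded centered functions $u$ and $v$,
\begin{equation}\label{eq:basic}
E\big(u^T\Pi v-qE(uv)\big)^2\le Kq,\qquad\|\Pi\operatorname{diag}(u)\Pi\|=o_p(1),
\end{equation}
where $K$ depends only on the bounds of $u$ and $v$. The first statement is the variance bound for a bilinear form, as $\|\Pi\|_{\mathrm F}^2=q$. For the second, apply the matrix Chernoff inequality to $(u_k+\sup|u|)z_kz_k^T$, where the $z_k$ are the rows of an orthonormal basis matrix of $\W$ and $|z_k|^2=\Pi_{kk}$.

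Apply the first bound conditionally on $X_k$, with $u=\ddot\phi(X_k,\cdot)$ and with $v=u$ or $v=\dot\phi$. The terms containing the index $k$ have bounded second moments. Writing $J_k$ for the $k$th column of $J$, we obtain
\begin{equation}\label{eq:rows}
E|\Pi J_k|^4\le Kq^2/n^4,\qquad E|Jf-\psi/m|^2\le K/m .
\end{equation}
In particular $\|J\Pi\|^2=O_p(1/m)$.

\emph{Step 1: the maximizer.} By \eqref{eq:f} and \eqref{eq:basic}, $|ew|^2=(\sigma^2+o_p(1))|w|^2$ uniformly on $\W$. Since $\|J\Pi\|=o_p(1)$, Lemma~\ref{lem:pert} applies. Taylor expansion and \eqref{eq:f} give
\[
d=f+o_p(\sqrt q),\qquad\one-\ell=g''(0)f+o_p(\sqrt q).
\]
As $\one^Tf=\one^T\eps=O_p(\sqrt n)$, the distance from $f$ to $\W_0$ is $|\ell^Tf|/|\ell|=O_p(1+q/\sqrt n)=o_p(\sqrt q)$. The normal equations for $\hat w$ now yield
\begin{equation}\label{eq:what}
\hat w=\sigma^{-2}f+o_p(\sqrt q).
\end{equation}

\emph{Step 2: the size of $\B$.} The kernel $\kappa(x_1,x_2)=\dot\phi(x_1)\ddot\phi(x_1,x_2)-\psi(x_2)$ is bounded and centered in each argument. For any such kernel, identified with its matrix of sample values,
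\begin{equation}\label{eq:kappa}
E\|\Pi\kappa\Pi\|_{\mathrm F}^2\le2q^2E\kappa(X_1,X_2)^2+O(q).
\end{equation}
Indeed, the diagonal of $\kappa$ contributes a matrix of squared norm at most $q\sup\kappa^2$. The rest has squared norm $\sum\kappa_{ki}\kappa_{k'i'}\Pi_{kk'}\Pi_{ii'}$, summed over $k\ne i$ and $k'\ne i'$. Only terms with $\{k,i\}=\{k',i'\}$ have nonzero mean, and these means add up to at most $(q^2+q)E\kappa(X_1,X_2)^2$.

For $v,w\in\W_0$ we have $v^T\one=v^T(\one-\ell)$. Since $e=\eps-f+(r-\Pi r)$,
\begin{equation}\label{eq:four}
(ev)^TJw=\frac{v^T(\one-\ell)\,(\Pi\psi)^Tw}n+\frac{v^T\Pi\kappa\Pi w}n-(fv)^TJ\Pi w+((r-\Pi r)v)^TJw .
\end{equation}
Regard the four terms as bilinear forms on all of $\W$. The first two have norm $O_p(1/m)$ by \eqref{eq:basic} and \eqref{eq:kappa}. So has the third, because $Ef_k^4\le K\Pi_{kk}^2$ and \eqref{eq:rows} give
\[
E\|\operatorname{diag}(f)J\Pi\|_{\mathrm F}^2=\sum_kE\big(f_k^2|\Pi J_k|^2\big)\le Kq^2/n^2 .
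\]
The fourth has norm at most $|r|\max_k|J_k|=O_p(n^{-1/2})$. The form $(Jv)^TJw$ has norm $O_p(1/m)$ on $\W$.

Consequently the supremum in Lemma~\ref{lem:pert} is $O_p(q/m^2+q/n)$. Moreover, at a cost of $o_p(\sqrt q+q/m)$ in $\B(\hat w,\hat w)$, we may drop the fourth term and use \eqref{eq:what} to replace $\hat w$ by $\sigma^{-2}f$ in the others.

\emph{Step 3: evaluation at $v=w=f$.} By \eqref{eq:basic}, the first term in \eqref{eq:four} is $(q/m)(g''(0)\sigma^2E(\dot\phi\psi)+o_p(1))$. For the second, we claim that
\[
q^{-2}f^T\kappa f\xrightarrow{p}E\big(\dot\phi(X_1)\dot\phi(X_2)\kappa(X_1,X_2)\big).
\]
For a kernel $u(x_1)v(x_2)$ with $u,v$ bounded and centered, this follows from \eqref{eq:basic}. Finite sums of such kernels are dense in $L^2$ among the kernels centered in each argument. By \eqref{eq:kappa} and $|f|^2=O_p(q)$, the claim extends to $\kappa$. The limit equals $E(\dot\phi^2\psi)$.

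By \eqref{eq:f}, \eqref{eq:basic} and \eqref{eq:rows}, the third term is
\[
-m^{-1}f^T\Pi\operatorname{diag}(\psi)\Pi f+O_p(m^{-1/2}\|f\|_\infty|f|)=o_p(q/m+\sqrt q).
\]
Finally, \eqref{eq:rows} gives $|Jf|^2=(q/m)(E(\psi^2)+o_p(1))$. Since $\B(w,w)=2(ew)^TJw+|Jw|^2$, we conclude that $-\B(\hat w,\hat w)=\rho q/m+o_p(\sqrt q+q/m)$. \qed

\subsection{Proof of Theorem~\ref{thm:rho}}

Let $M_j$ be the counting process martingale of an observed event of type $j$, with $j=0$ for censoring. These martingales are orthogonal because the cumulative hazards are continuous. The influence function has the two known forms \citep{RR,OPP19}
\begin{equation}\label{eq:IF}
\dot\phi(X)=\sum_{j\ge1}\int_0^{t_0}\omega_j\,dM_j,\qquad
\theta+\dot\phi(X)=\frac{V\one\{T_C\ge T\wedge t_0\}}{G(T\wedge t_0)}+\int_0^{t_0}\frac{\bar v}G\,dM_0 .
\end{equation}
They agree by integration by parts, as $d\bar v=-\sum_j(v(\cdot,j)-\bar v)\,d\Lambda_j$ and $d(1/G)=d\Lambda_0/G$.

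For small $u$, replace $d\Lambda_j$ by $(1+u\omega_j)d\Lambda_j$ on $[0,t_0]$ for $j\ge1$, and keep $G$ fixed. The new law of $X$ has density $1+u\dot\phi+O(u^2)$ with respect to the old one, with a uniform remainder. The corresponding element of $D$ is thus $F_u=F+u\dot F+O(u^2)$ in variation norm, where $\dot F=E(\dot\phi(X)(\delta_X-F))$. By the chain rule,
\[
\frac{d}{du}\big(\phi(F_u)+\phi'_{F_u}(\delta_x-F_u)\big)\Big|_{u=0}=\phi_F''(\delta_x-F,\dot F)=\psi(x).
\]
To justify the last equality, note that sample averages of $\dot\phi(X)(\delta_X-F)$ have uniformly bounded variation and converge uniformly to $\dot F$. They therefore converge in $p$-variation for $p>1$, and $\phi_F''(\delta_x-F,\cdot)$ is linear and continuous.

On the right of the second formula in \eqref{eq:IF}, only $\bar v$ depends on $u$. Let $\dot v$ be its derivative at $u=0$. Differentiating the linear equation for $\bar v$ gives $d(S\dot v)(s)=-d\sigma^2(s)$ and $\dot v(t_0)=0$. Hence
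\[
\psi(X)=\int_0^{t_0}b\,dM_0,\qquad b(s)=\frac{\sigma^2-\sigma^2(s)}{y(s)} .
\]
It follows that $E(\dot\phi\psi)=0$ and $E(\psi^2)=\int_0^{t_0}b^2y\,d\Lambda_0$.

The predictable variation of the martingale that defines $\dot\phi(X)$ is $\int_0^{t_0}\one\{T\wedge T_C>s\}y(s)^{-1}d\sigma^2(s)$. It differs from $\dot\phi(X)^2$ by stochastic integrals with respect to $M_j$, $j\ge1$, which are orthogonal to $\psi(X)$. The martingale property of $M_0$ gives $E(\one\{T\wedge T_C>s\}\psi(X))=-y(s)\int_0^sb\,d\Lambda_0$. By Fubini's theorem,
\[
E(\dot\phi^2\psi)=-\int_0^{t_0}\int_0^sb\,d\Lambda_0\,d\sigma^2(s)=-\int_0^{t_0}b^2y\,d\Lambda_0=-E(\psi^2).
\]
Thus $\rho=E(\psi^2)/\sigma^4$, which is the stated integral. For the last assertion, compare $\sigma^2-\sigma^2(s)$ with $S(s)\Var(V|T>s)=\sum_j\int_s^{t_0}\omega_j^2G^2S\,d\Lambda_j$: one is positive exactly when the other is. \qed

\subsection{Design F under $H_0$}\label{sub:H0}

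\begin{lemma}\label{lem:H0}
Consider Design F under $H_0$ and Assumption~\ref{as:2}. Let $T^\circ$ be the statistic of Lemma~\ref{lem:iid} for the responses $\theta+\dot\phi(X_k)$. Then
\[
T_n^{\HW}=T^\circ+o_p(\sqrt q),\qquad T_n^{\PV}=T_n^{\HW}+O_p(q/m)+o_p(\sqrt q).
\]
\end{lemma}

\begin{proof}
We may assume that all $N_j$ are of order $m$. Let $\bar\eps_j$ be the mean of $\eps$ in group $j$. Let $s$ and $s_\circ$ be the vectors in $\W$ of within-group standard deviations of $\hat\theta$ and $\eps$. Put $\varsigma=(\sigma_{Z_k})_k$, $w_*=f/\varsigma^2$ and $t_n=1+q/m$. By \eqref{eq:r} and Hoeffding's inequality,
\[
\|x-f\|_\infty+\|s-s_\circ\|_\infty\le2\|r\|_\infty=o_p(q^{-1/2}),\qquad\|s_\circ-\varsigma\|_\infty=o_p(1).
\]

\emph{Step 1: the maximizer.} On $\W$ we have $|ew|=|sw|$. Hence $\hat w=(d-\hat b\ell)/s^2$ with $\hat b=\ell^T(d/s^2)/\ell^T(\ell/s^2)$. Given the levels, the coordinates of $f$ and $s_\circ^2-\varsigma^2$ have fourth moments $O(m^{-2})$, so
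\[
|f^2|^2+|f(s_\circ^2-\varsigma^2)|^2=O_p(q/m).
\]
Together with $|d-f|\le K(|r|+|f^2|)$, this gives $|d/s^2-w_*|^2=O_p(t_n)$. Since $\one^Tw_*=O_p(\sqrt n)$ and $(\ell-\one)^Tw_*=O_p(q)$, we get $n\hat b^2=O_p(t_n)$. Therefore
\begin{equation}\label{eq:wstar}
|\hat w-w_*|^2=O_p(t_n)=o_p(q).
\end{equation}

\emph{Step 2: the first assertion.} The quadratic form $\mathcal T(v)=\min_b|(v-b\one)\ell/s|^2$ has norm $O_p(1)$. At $g(x)$ it has value $T_n^{\HW}$ and gradient $2\ell\hat w$. Comparing weights gives $T^\circ=(1+o_p(q^{-1/2}))\mathcal T(g(f))$. Moreover $\ell(g(x)-g(f))=\Pi r+o_p(1)$. By \eqref{eq:r} and \eqref{eq:wstar},
\[
T^\circ=T_n^{\HW}-2w_*^TJ\one+o_p(\sqrt q).
\]
Put $\ddot\phi_j(\cdot)=E(\ddot\phi(X,\cdot)|Z=j)$. Then
\begin{gather*}
w_*^TJ\one=\frac1n\sum_{k,i}\frac{\eps_k\ddot\phi_{Z_k}(X_i)}{\sigma_{Z_k}^2}+\sum_j\frac{\bar\eps_jR_j}{\sigma_j^2},\\
R_j=\frac1n\sum_{k,i}\one\{Z_k=j\}\big(\ddot\phi(X_k,X_i)-\ddot\phi_j(X_i)\big).
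\end{gather*}
Both double sums have bounded kernels that are centered in each of the pairs $(X_k,Z_k)$ and $(X_i,Z_i)$. Thus the first term is $O_p(1)$, and $ER_j^2\le K\pi_j$. As $\sum_j\bar\eps_j^2=O_p(q/m)$, the second term is $O_p(\sqrt{q/m})$. This proves the first assertion.

\emph{Step 3: the hypothesis of Lemma~\ref{lem:pert}.} The lower bound for $|ew|=|sw|$ is clear. Write $w_k=u^TZ_k$ with $u\in\mathbb R^q$, so that $|w|^2$ is of order $m|u|^2$. The $n\times q$ matrix with entries
\[
\frac1n\sum_i\one\{Z_i=j\}\ddot\phi(X_k,X_i)-\pi_j\ddot\phi_j(X_k)
\]
has Frobenius norm $O_p(1)$, because each entry has second moment $O(1/(nq))$. With \eqref{eq:f}, it follows uniformly on $\W$ that
\[
ew+Jw=(u^Th_k)_k+o_p(1)|w|,\qquad h_k=\eps_kZ_k+(\pi_j\ddot\phi_j(X_k))_{j\le q}.
\]
The $h_k$ are i.i.d., centered and bounded in norm, with covariance $\Sigma_0$. By Assumption~\ref{as:2} and the matrix Chernoff inequality, $\sum_k(u^Th_k)^2\ge cm|u|^2/2$ for all $u$ with probability tending to one.

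\emph{Step 4: the second assertion.} The form $\B$ has norm $O_p(1)$, and $|(e-\eps)w_*|^2=O_p(t_n)$ by Step~1. In view of Lemma~\ref{lem:pert} and \eqref{eq:wstar}, it suffices to show that
\[
|Jw_*|^2,\qquad|J(\eps w_*)|^2,\qquad(\eps w_*)^TJw_*
\]
are $O_p(t_n)$. Condition on the levels. For a bounded function $u$, the variables $\bar\eps_j\sum_{i:Z_i=j}u(X_i)$ are independent, with means $O(1)$ and second moments $O(m)$. Apply this given $X_k$, with $u=\ddot\phi(X_k,\cdot)$ and $u=\ddot\phi(X_k,\cdot)\dot\phi$. The group containing $k$ contributes at most $Km|\bar\eps_{Z_k}|$. Hence the coordinates of $nJw_*$ and $nJ(\eps w_*)$ have second moments $O(q^2+qm)=O(nt_n)$, which settles the first two quantities.

The third equals $n^{-1}\sum_{j,l}\zeta_{jl}$, where
\[
\zeta_{jl}=\frac{\bar\eps_j\bar\eps_l}{\sigma_j^2\sigma_l^2}\sum_{k:Z_k=j}\ \sum_{i:Z_i=l}\eps_k\ddot\phi(X_k,X_i).
\]
We have $E\zeta_{jl}^2\le Km^2$, so the terms with $j=l$ sum to $O_p(n)$. For $j\ne l$, the mean of $\zeta_{jl}$ is $O(1)$. Its conditional mean given group $j$ is at most $Km|\bar\eps_j|$ in absolute value, and likewise for $l$. Two such terms that share exactly one group thus have covariance $O(m)$. The sum over $j\ne l$ has mean $O(q^2)$ and variance $O(q^3m+q^2m^2)$, so it is $O_p(q^2+n)=O_p(nt_n)$.
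\end{proof}

\subsection{Proofs of Theorems~\ref{thm:chi}, \ref{thm:B} and~\ref{thm:N}}

Let $\Gamma$ be defined with $m_j=n\pi_j$ and with $Q_j$ the law of $\theta+\dot\phi(X)$ given $Z=j$. Lemmas~\ref{lem:iid} and~\ref{lem:H0} give
\begin{equation}\label{eq:THW}
T_n^{\HW}=q+\Gamma+\sqrt{2q}\,\xi_n+o_p(\sqrt q+q/m^2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:chi}]
The chi-squared quantile is $q+\sqrt{2q}\,z+O(1)$, and $(q/m)/\sqrt q=q^{3/2}/n$. The HC3 modification multiplies the weight of group $j$ by $(1-1/N_j)^2$, so $T_n^{\HC}/T_n^{\HW}$ lies between the smallest and the largest of these factors. Part (a) follows from \eqref{eq:THW}, Lemma~\ref{lem:H0} and $\Gamma=O(q/m)$. In (b), we have $\Gamma=(a+o(1))q/m$ by \eqref{eq:coef}, and $T_n^{\HC}=T_n^{\HW}-(2+o_p(1))q/m$. Theorem~\ref{thm:gap} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:B} and~\ref{thm:N}]
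Given the data, $T_n^B$ is exactly the statistic of Lemma~\ref{lem:iid}, with $N_j$ in place of $m_j$ and the empirical law of the pseudo-observations of group $j$ in place of $Q_j$. These choices satisfy the conditions of the lemma with probability tending to one. Let $\Gamma^B$ be the corresponding centering. By the uniformity in the lemma,
\begin{equation}\label{eq:cB}
c_n^B=q+\Gamma^B+\sqrt{2q}\,z+o_p(\sqrt q+q/m^2).
\end{equation}

Replace the pseudo-observations in $\Gamma^B$ by $\theta+\dot\phi(X_k)$. By \eqref{eq:r}, this changes all coefficients by $o_p(q^{-1/2})$ uniformly in $j$, and hence changes $\Gamma^B$ by $o_p(\sqrt q)$. The groups are now independent given the levels. From \eqref{eq:L} and \eqref{eq:sizes}, with coefficients evaluated at $Q_j$,
\begin{align*}
\Gamma_2^B-\Gamma_2&=\sum_j(a_1+La_1)/m_j^2+O_p\big(\sqrt q\,m^{-3/2}+qm^{-5/2}\big),\\
\Gamma_1^B-\Gamma_1&=\sum_jLb_0/m_j+O_p\big(\sqrt q\,m^{-1/2}+qm^{-3/2}\big),\\
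\Gamma_0^B-\Gamma_0&=\sum_jLc_0+O_p\big(\sqrt q\,m^{1/2}+qm^{-1/2}\big).
\end{align*}
Recall that $\Gamma_0$ is of order $n$ and $\Gamma_1/\Gamma_0=O(1/m)$. Expanding $\Gamma_1^2/\Gamma_0$ to first order gives
\[
\Gamma-\Gamma^B=a_n'q/m^2+o_p(\sqrt q+q/m^2)
\]
for a bounded deterministic sequence $a_n'$. In the balanced design under the complete null, $a_n'\to a'$ by \eqref{eq:aprime}. Subtracting \eqref{eq:cB} from \eqref{eq:THW}, we find
\begin{equation}\label{eq:final}
T_n^{\HW}-c_n^B=\sqrt{2q}\,(\xi_n-z)+a_n'q/m^2+o_p(\sqrt q+q/m^2).
\end{equation}
As $(q/m^2)/\sqrt q=q^{5/2}/n^2$, this proves both limits in Theorem~\ref{thm:N}. Adding the second assertion of Lemma~\ref{lem:H0} to \eqref{eq:final} proves Theorem~\ref{thm:B}(a). Under the complete null, Theorem~\ref{thm:gap} gives instead
\[
T_n^{\PV}-c_n^B=\sqrt{2q}\,(\xi_n-z)+\rho q/m+o_p(\sqrt q+q/m),
\]
which proves Theorem~\ref{thm:B}(b).

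It remains to evaluate $a'$ for the logit link. Without censoring, $\theta+\dot\phi(X)=V$ is binary, and all its empirical laws are Bernoulli laws. For success probability $p$ we have $\gamma^2=1/(p(1-p))-4$, $g_2=-\gamma$ and $g_3=2\gamma^2+2$. Hence \eqref{eq:coef} gives $a_1=-1/(4p(1-p))$. At $p=1/2$ we obtain $b_0=0$, $a_1=-1$ and $La_1=\frac12p(1-p)\,d^2a_1/dp^2=-1$, so $a'=2$. As $G(t_0)\to1$, \eqref{eq:IF} shows that $\theta+\dot\phi(X)$ stays bounded and converges in law to $V$. Since $a'$ is continuous in finitely many moments, $a'\to2$.
\end{proof}

\end{document}
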